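# A Short Proof of the Safe Approximation Theorem for Kolmogorov Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bloem, Mota, de Rooij, Antunes and Adriaans showed that on data from a sufficient model class, a computable function $\overline{\kappa}$ exceeds the Kolmogorov complexity $K$ by $k$ bits with probability exponentially small in $k$. We prove this by compactness, using no property of $K$ and no comparison between code lengths. A second proof, consisting of one chain of inequalities, covers all models that halt with probability one and gives an explicit constant and the optimal rate $2^{-k}$.

The Kolmogorov complexity $K(x)$ measures the information in a string $x$ by the length of a shortest program that prints it. No algorithm computes $K$, but an algorithm may still come close on most of the strings that a random source produces. Bloem et al. [1] made this precise. From an enumerable class of sources they construct a function $\overline{\kappa}$, and their main theorem states that, under a halting condition called *sufficiency*, $\overline{\kappa}$ is computable and *safe*: its error has an exponential tail under each source in the class.

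Their proof passes through several code lengths. A mixture dominates each source, so the no-hypercompression inequality, quoted from [2], makes the mixture safe. The function $\overline{\kappa}$ is then compared with the mixture, and the steps are joined by showing that domination implies safety and that safety is transitive. Each use of transitivity replaces the base of the exponential by its square root.

The probabilistic step has a longer history. The no-hypercompression inequality is due to Barron [3], its form for $K$ and a single distribution appears in Gács's notes [4, (1.1.3)], and Dębowski [5] used it to compare computable Bayesian codes with $K$. Vitányi's survey [6] reports the theorem of [1] without a proof, and we know of no published proof other than the original.

We replace the original argument by either of two observations:

- A sufficient model has only finitely many outputs. The error under such a model is therefore bounded, and safety follows at once. The finiteness is a familiar consequence of König's lemma [7], which to our knowledge has not been applied to this theorem.
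- The rule that stops the computation of $\overline{\kappa}(x)$ bounds the probability of the individual string $x$. Summing this bound gives safety with an explicit constant, even for models with infinitely many outputs. Here the ingredients are those of [1,3], and the saving comes from combining them string by string.

The first observation proves the theorem as stated in [1], for the same function $\overline{\kappa}$ (Th. 1). The second proves a quantitative version under a weaker hypothesis (Th. 2). Neither proof relies on a quoted result.

## 1 Turing Machines and Probability

**Turing Machines** We identify the finite binary strings with the natural numbers, in length-lexicographic order, and take logarithms to base 2. We fix a computable prefix-free code $x \mapsto \overline{x}$ with $\sum_x 2^{-|\overline{x}|} = 1$. The standard code $\overline{x} = 1^{|n|}0\,n\,x$, where $n = |x|$ is read as a string, is an example [8].¹

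A machine reads its input one bit at a time. If $T$ halts with output $x$ after reading exactly $p$, we write $T(p) = x$ and call $p$ a *halting program*. No halting program is a proper prefix of another. The universal machine $U$ runs the $i$-th machine on $p$ when given $\overline{\imath}p$, and $K(x) = \min\{|p| : U(p) = x\}$.

**Probability** When its input bits are fair coin flips, a machine $T_q$ outputs $x$ with probability $p_q(x) = \sum_{p : T_q(p) = x} 2^{-|p|}$. These numbers add up to the probability that $T_q$ halts. Since $U$ outputs $x$ with probability at least $2^{-K(x)}$, we have Kraft's inequality

$$\sum_x 2^{-K(x)} \le 1. \tag{1}$$

¹ That the weights of the indices sum to 1 is also used in [1], in the assertion after its Definition 6 that $s$ tends to 1. With a smaller sum, $1-s$ would stay bounded away from 0, and the algorithm (Definition 4 below) would halt on only finitely many strings.

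## 2 Model Classes

Apart from almost sufficiency, the definitions in this paper are those of [1].

**Definition 1** *A* model class *$C$ is a computable list of machines $T_0, T_1, \ldots$, called* models. *Repetitions are allowed, so $C$ may be finite. The machine $U^C$ reads a codeword $\overline{\imath}$ and then runs $T_i$.*

The output distribution of $U^C$ is the mixture

$$m^C(x) = \sum_i 2^{-|\overline{\imath}|}\, p_i(x). \tag{2}$$

**Definition 2** *A model is* sufficient *if each infinite binary sequence begins with one of its halting programs, and* almost sufficient *if it halts with probability 1. A class has either property if all its models do. A class is* complete *if $m^C(x) > 0$ for all $x$.*

Every sufficient model is almost sufficient.

## 3 Safe Approximation

**Definition 3** *Let $b > 1$. A function $f$, defined at least on the outputs of $T_q$, is $b$*-safe *for $K$ against the* adversary *$p_q$ if there is a constant $a$ such that for all real $k$*

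$$p_q\big(f(x) - K(x) \ge k\big) \le a\, b^{-k}.$$

*It is* safe *if it is $b$-safe for some $b > 1$.*

As in [1], the constant may depend on the adversary. Example 1 will show that the theorem would be false otherwise.

## 4 A Short Proof of Safety

We first recall the approximation [1, Definitions 6 and 7]. It has a parameter $c > 0$, which we take to be rational.

**Definition 4** *Given $x$, dovetail $U^C$ on all programs. Let $s$ be the total weight $\sum 2^{-|p|}$ of the halting programs found so far, and $s_x$ the weight of those among them with output $x$. Stop as soon as $s_x > 0$ and*

$$\frac{1-s}{s_x} \le 2^c - 1. \tag{3}$$

*Return $\overline{m}^C(x) = s_x$, and put $\overline{\kappa}(x) = -\log \overline{m}^C(x)$.*

If no model can produce $x$, this algorithm runs forever (see [1, footnote 6]). Computability of $\overline{\kappa}$ therefore means that the algorithm halts on every $x$ with $m^C(x) > 0$. This includes every output of every adversary from $C$, and every string if $C$ is complete.

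**Theorem 1 ([1, Theorem 3])** *If $C$ is sufficient, then $\overline{\kappa}$ is computable, and it is safe for $K$ against every adversary from $C$. In fact, it is $b$-safe for every $b > 1$.*

*Proof.* Let $m^C(x) > 0$. Every model halts with probability 1, so by (2) the same is true of $U^C$. As the dovetailing proceeds, we therefore have $s \to 1$ and $s_x \to m^C(x) > 0$. The left side of (3) tends to 0, and the algorithm stops.

Now let $T_q \in C$, and suppose that it has infinitely many halting programs. Choose an infinite sequence bit by bit, so that each of its prefixes is extended by infinitely many of these programs. By sufficiency, one of the prefixes is itself a halting program, which contradicts prefix-freeness.

Thus $T_q$ has finitely many outputs, and $\overline{\kappa} - K$ has a maximum $D$ on them. The probability $p_q(\overline{\kappa}(x) - K(x) \ge k)$ is 0 for $k > D$ and at most 1 for $k \le D$. In both cases it is at most $b^D b^{-k}$. □

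This completes the proof of the theorem of [1]. To obtain an explicit constant, or to allow sources with infinite support, we replace the last two paragraphs by a single estimate:

**Theorem 2** *If $C$ is almost sufficient, then $\overline{\kappa}$ is computable, and for all $T_q \in C$ and all $k$*

$$p_q\big(\overline{\kappa}(x) - K(x) \ge k\big) \le 2^{|\overline{q}| + c}\, 2^{-k}.$$

*Proof.* The first paragraph of the previous proof used only almost sufficiency. Let $x$ be an output of $T_q$ with $\overline{\kappa}(x) - K(x) \ge k$, and take $s$ and $s_x$ at the moment the algorithm stops. Then

$$2^{-|\overline{q}|}\, p_q(x) \;\le\; m^C(x) \;\le\; s_x + (1-s) \;\le\; 2^c s_x \;\le\; 2^{c-k}\, 2^{-K(x)}.$$

The first step keeps one term of (2). The second holds because the halting programs not yet found weigh at most $1-s$. The third is (3), and the fourth is the choice of $x$, since $s_x = 2^{-\overline{\kappa}(x)}$. Sum over all such $x$ and apply (1). □

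The first three steps are the estimates behind [1, Lemmas 2 and 7], and the summation is the usual no-hypercompression argument.

## 5 Sharpness of the Approximation

The proofs above use nothing from this section, whose purpose is to show that their brevity costs no strength.

Safety limits only the amount by which $\overline{\kappa}$ overestimates $K$. In the other direction, a standard coding argument gives a bound that holds with certainty:

**Lemma 1**† *If $C$ is almost sufficient, there is a constant $d$ such that $K(x) \le \overline{\kappa}(x) + d$ whenever $m^C(x) > 0$.*

Theorems 1 and 2 therefore hold for the absolute error $|\overline{\kappa} - K|$ as well, with larger constants. Next, the bound of Theorem 2 leaves little room for improvement:

**Example 1** Let $C_1$ be the class in which $T_i$ prints $i$ without reading any input. Let $C_2$ be the class in which every $T_i$ is the decoder $\overline{x} \mapsto x$. The first is sufficient and the second is almost sufficient. In both, $m^C(x) = 2^{-|\overline{x}|}$, so $\overline{\kappa}(x) \ge |\overline{x}|$.

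Let $x_n$ be the first string with $|\overline{x_n}| \ge n$. It is computable from $n$, so $K(x_n) = O(\log n)$. The error at $x_n$ is at least $k_n = |\overline{x_n}| - K(x_n) \ge n - O(\log n)$.

In $C_1$, the adversary with index $q = x_n$ causes this error with probability 1, so no single pair $a, b$ serves all adversaries. For $b = 2$, this adversary requires $a \ge 2^{|\overline{q}| - O(\log |\overline{q}|)}$.

In $C_2$, the only adversary causes this error with probability at least $2^{-|\overline{x_n}|} = 2^{-(1+o(1))k_n}$. Hence the base 2 in Theorem 2 cannot be increased.

Finally, the proof of Theorem 2 passes through one intermediate fact, namely that $p_q/\overline{m}^C$ is bounded. This fact is equivalent to 2-safety:

**Theorem 3**† *Let $T_q$ be any machine, and let $\mu$ be a partial computable function with positive rational values, defined on all outputs of $T_q$. Then $-\log \mu$ is 2-safe for $K$ against $p_q$ if and only if $p_q/\mu$ is bounded on those outputs.*

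† Proved in Appendix A.

## 6 Discussion

We have obtained the main theorem of [1] from the convergence of the dovetailing and from compactness. The proof needs no domination, no-hypercompression, transitivity or coding theorem, and it does not use Kraft's inequality.

The argument also shows how strong sufficiency is: against a sufficient model, every real-valued function is safe. What distinguishes $\overline{\kappa}$ is the explicit constant of Theorem 2, together with the bound of Lemma 1. Both hold under almost sufficiency, which admits sources of unbounded output length and seems to be the natural hypothesis. We have not considered the separate results of [1] on information distance.

## A Appendix

### The Error from Below (Lemma 1)

We use Shannon–Fano–Elias coding, with a self-delimiting decoder as in [9].

*Proof.* Enumerate the domain of $\overline{m}^C$ without repetition. The values are rational and $\overline{m}^C \le m^C$, so we can effectively lay half-open intervals of lengths $\overline{m}^C(x)$ end to end in $[0,1)$. The interval for $x$ contains a dyadic interval $[0.w,\, 0.w + 2^{-|w|})$ with $|w| = \lceil \overline{\kappa}(x) \rceil + 1$. Let $w_x$ be the first such $w$. The intervals are disjoint, so no $w_x$ is a prefix of another.

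Consider the machine which, having read $w$, enumerates the pairs $(x, w_x)$ until it finds one in which $w$ is a prefix of $w_x$. If $w = w_x$, it outputs $x$. Otherwise it reads another bit and repeats. This machine maps each $w_x$ to $x$. If $j$ is its index for $U$, then $K(x) \le |\overline{\jmath}| + \overline{\kappa}(x) + 2$. □

### Characterization of 2-Safety (Theorem 3)

The second half adapts the classical proof that $K$ is incomputable [10].

*Proof.* Suppose that $p_q \le a\mu$ on the outputs of $T_q$. Every output with $-\log \mu(x) - K(x) \ge k$ then satisfies $p_q(x) \le a\, 2^{-k}\, 2^{-K(x)}$. Summing and applying (1) gives 2-safety.

Conversely, suppose that $-\log \mu$ is 2-safe with constant $a$. For an output $x$, taking $k = -\log \mu(x) - K(x)$ in Definition 3 gives

$$p_q(x)/\mu(x) \le a\, 2^{K(x)}.$$

Assume that the left side is unbounded. Given $n$, dovetail $T_q$ and $\mu$ until a string $x_n$ appears for which $\mu(x_n)$ has been computed and the programs seen to output $x_n$ weigh more than $2^n \mu(x_n)$. By assumption the search succeeds for every $n$, so $K(x_n) = O(\log n)$. Then $2^n < a\, 2^{K(x_n)} \le a\, n^{O(1)}$, which fails for large $n$. □
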